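# A short proof of the crossover theorem for the Vavasis–Ye interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Ye showed that, when the gap parameter is large enough, their layered interior point method never meets its Case II and causes a crossover event in every nonterminal iteration. This note derives both facts, with no loss in the constants, from one observation: the primal and dual layered least-squares steps are given by a single bounded block triangular matrix.

## 1 Introduction

Let $A\in\mathbb{R}^{m\times n}$ have rank $m\ge1$, and suppose that both linear programs

$$\begin{array}{rl}\text{Primal:}&\text{minimize }\mathbf c^T\mathbf x\ \text{ subject to }\ A\mathbf x=\mathbf b,\ \ \mathbf x\ge\mathbf 0,\\ \text{Dual:}&\text{maximize }\mathbf b^T\mathbf y\ \text{ subject to }\ A^T\mathbf y+\mathbf s=\mathbf c,\ \ \mathbf s\ge\mathbf 0\end{array}$$

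have strictly feasible points. Since $\mathbf s$ determines $\mathbf y$, we drop $\mathbf y$ from the notation. Let $B$ be the set of indices at which some optimal $\mathbf x$ is positive, and $N$ the set at which some optimal $\mathbf s$ is positive. These sets form the strict complementarity partition.

For $\mu>0$, the central path point $(\mathbf x(\mu),\mathbf s(\mu))$ is the feasible pair with $x_is_i=\mu$ for all $i$. A triple $(\mathbf x,\mathbf s,\mu)$ with $\mathbf x,\mathbf s$ strictly feasible is *approximately centered* if

$$\eta(\mathbf x,\mathbf s,\mu):=\Big(\sum_i(x_is_i/\mu-1)^2\Big)^{1/2}\le0.2 .$$

The layered interior point (LIP) algorithm of Vavasis and Ye [9] moves through such triples by ordinary path-following steps and *layered least-squares* (LLS) steps. Its parameters depend on $n$ and on

$$\bar\chi_A=\sup\{\|A^T(ADA^T)^{-1}AD\|: D\text{ positive diagonal}\},\tag{1}$$

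where $\|\cdot\|$ is the 2-norm. This number is finite [7, 8]. It is at least 1, because the matrices in (1) are nonzero projections.

In a later note [10], Vavasis and Ye ruled out one of the algorithm's three cases. They used this to shorten the proof of their main theorem, which says that, for a large enough gap parameter, every nonterminal iteration causes a crossover event. That proof needs two estimates. One relates the primal LLS step to the dual one. The other says that a large LLS residual keeps some variable large along the rest of the path. The two are established by separate arguments in [9, 10], and also in the later analyses of Monteiro and Tsuchiya [6] and Dadush, Huiberts, Natura and Végh [2].

Here both estimates come from one formula for the LLS steps (Lemma 1), into which any feasible pair may be substituted. Substituting the current iterate gives the first estimate, and substituting an optimal pair gives the second. No lemma of [9] or [10] is assumed. Besides LP duality and the finiteness of (1), we use only two standard facts about ordinary steps (see [4, 5]), which are needed to define the algorithm:

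- For an absolute constant $c_0$ and any $K>1$, $\lceil c_0\sqrt n\log K\rceil$ path-following steps divide $\mu$ by at least $K$ and keep the iterate approximately centered.
- Two Newton steps with $\mu$ fixed turn a strictly feasible point with $\eta\le0.65$ into an approximately centered one. (Each step replaces $\eta$ by at most $\eta^2/(\sqrt8(1-\eta))$.)

## 2 One iteration of the LIP algorithm

A main loop iteration starts from an approximately centered $(\mathbf x,\mathbf s,\mu)$. Put $\delta_i=\sqrt{\mu s_i/x_i}$ and $\Delta=\mathrm{diag}(\boldsymbol\delta)$, and let $g>1$ be the gap parameter. Sort the $\delta_i$ in increasing order, and cut the list wherever the ratio of two neighbors exceeds $g$. The resulting index sets are the *layers* $J_1,\dots,J_L$. Writing $\ell(i)=k$ for $i\in J_k$, we have

$$\delta_i/\delta_j<1/g\ \text{ if }\ \ell(i)<\ell(j),\qquad\delta_i/\delta_j\le g^n\ \text{ if }\ \ell(i)\le\ell(j).\tag{2}$$

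A subscript $k$ on a boldface vector or on $\Delta$ denotes restriction to $J_k$.

The LLS steps are $\mathbf x^*-\mathbf x$ and $\mathbf s^*-\mathbf s$, where

- $\mathbf x^*$ lexicographically minimizes $(\|\Delta_L\mathbf u_L\|,\dots,\|\Delta_1\mathbf u_1\|)$ over all $\mathbf u$ with $A\mathbf u=\mathbf b$;
- $\mathbf s^*$ lexicographically minimizes $(\|\Delta_1^{-1}\mathbf u_1\|,\dots,\|\Delta_L^{-1}\mathbf u_L\|)$ over all $\mathbf u\in\mathbf c+\mathcal R(A^T)$.

Here $\mathcal R$ denotes the range. The proof of Lemma 1 will show that both minimizers exist and are unique. We work with the scaled vectors

$$\mathbf v=\Delta\mathbf x/\mu=\Delta^{-1}\mathbf s,\qquad\mathbf p=\Delta\mathbf x^*/\mu,\qquad\mathbf q=\Delta^{-1}\mathbf s^*,\tag{3}$$

and note that $v_i^2=x_is_i/\mu\in[0.8,1.2]$. The quantities tested by the algorithm are

$$\epsilon_k^{\rm P}=\|\mathbf p_k\|_\infty,\quad\epsilon_k^{\rm D}=\|\mathbf q_k\|_\infty,\quad\gamma_k^{\rm P}=\|\mathbf p_k-\mathbf v_k\|_\infty,\quad\gamma_k^{\rm D}=\|\mathbf q_k-\mathbf v_k\|_\infty .$$

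With $\tau=1/(8\sqrt n)$, the cases are as follows.

**Case I.** On some layer, both $\gamma_k^{\rm P}$ and $\gamma_k^{\rm D}$ are at least $2\tau$. No LLS step is taken, which we record by setting $\bar\alpha=1$.

**Case II.** On some layer, both are less than $2\tau$. Corollary 1 excludes this.

**Case III.** On every layer, exactly one of them is at least $2\tau$. Put

$$\alpha_k=\begin{cases}\min(1,\epsilon_k^{\rm P}/\tau)&\text{if }\gamma_k^{\rm P}\ge2\tau,\\ \min(1,\epsilon_k^{\rm D}/\tau)&\text{if }\gamma_k^{\rm D}\ge2\tau,\end{cases}\qquad\bar\alpha=\max_k\alpha_k,$$

and move to $(\mathbf x^+,\mathbf s^+)=\bar\alpha(\mathbf x,\mathbf s)+(1-\bar\alpha)(\mathbf x^*,\mathbf s^*)$. If $\bar\alpha=0$, the algorithm stops. Otherwise it recenters at the parameter $\bar\alpha\mu$ with two Newton steps.

A nonterminal iteration ends with at least $c_0\sqrt n\log K$ path-following steps, so that its final parameter $\mu'$ satisfies

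$$0<\mu'\le\bar\alpha\mu/K,\qquad\text{where }K=320\,\bar\chi_A^2\,n^4g^{2n}.\tag{4}$$

The number $c_0\sqrt n\log K$ is exactly the count $n_1(A)$ prescribed in [10] for Case I. The count $n_3(A)$ prescribed for Case III is slightly larger, having $\bar\chi_A+1$ in place of $\bar\chi_A$.

For completeness, we check that the move in Case III is valid, a fact that [10] quotes from [9]. If $\bar\alpha=1$, the point does not move, so let $\bar\alpha<1$. For each $i$, one of $p_i,q_i$ is then at most $\bar\alpha\tau$ in absolute value. The other is within $2\tau$ of $v_i$, and hence positive. If $\bar\alpha=0$, this makes $(\mathbf x^*,\mathbf s^*)$ feasible and complementary, and therefore optimal. If $\bar\alpha>0$, the numbers $\delta_ix_i^+/\mu$ and $s_i^+/\delta_i$ equal, in some order, $\bar\alpha(v_i+\xi_i)$ and $v_i+\zeta_i$, with $|\xi_i|\le\tau$ and $|\zeta_i|\le2\tau$. Both are positive, and

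$$\eta(\mathbf x^+,\mathbf s^+,\bar\alpha\mu)\le0.2+\sqrt n\,(3\sqrt{1.2}\,\tau+2\tau^2)<0.65 .$$

## 3 One matrix gives both LLS steps

Vavasis and Ye [9] observed that LLS solutions are limits of weighted least-squares solutions. We take this limit once, in the projection matrix itself.

**Lemma 1** *There is an $n\times n$ matrix $P$ with $\|P\|\le\bar\chi_A$ such that*

$$P_{ij}=0\ \text{ if }\ \ell(i)>\ell(j),\qquad\delta_i^2P_{ij}=\delta_j^2P_{ji}\ \text{ if }\ \ell(i)=\ell(j),\tag{5}$$

*and such that, for every feasible pair $(\tilde{\mathbf x},\tilde{\mathbf s})$,*

$$\mathbf x^*=P\tilde{\mathbf x},\qquad\mathbf s^*=(I-P^T)\tilde{\mathbf s}.\tag{6}$$

**Proof.** For $t>0$, let $D=\mathrm{diag}(t^{\ell(i)}/\delta_i^2)$ and $H=DA^T(ADA^T)^{-1}A$. By (1), $\|H\|\le\bar\chi_A$. Hence $H$ converges along some sequence $t\to0$ to a matrix $P$ with $\|P\|\le\bar\chi_A$. All limits below are taken along this sequence. The symmetry of $HD$ says that

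$$\delta_i^2H_{ij}=t^{\ell(i)-\ell(j)}\,\delta_j^2H_{ji},$$

and (5) follows in the limit.

Let $\mathbf u=P\tilde{\mathbf x}$. Since $AH=A$, we have $A\mathbf u=\mathbf b$. Any competitor has the form $\mathbf u+\mathbf w$ with $A\mathbf w=\mathbf 0$ and $\mathbf w\ne\mathbf 0$. Let $k$ be the last layer with $\mathbf w_k\ne\mathbf 0$. Because $\mathbf w^TD^{-1}H=\mathbf 0^T$,

$$0=t^k\,\mathbf w^TD^{-1}H\tilde{\mathbf x}=\sum_{\ell(i)\le k}t^{k-\ell(i)}\delta_i^2w_i(H\tilde{\mathbf x})_i\ \longrightarrow\ \mathbf w_k^T\Delta_k^2\mathbf u_k .$$

By Pythagoras, $\|\Delta_k(\mathbf u_k+\mathbf w_k)\|>\|\Delta_k\mathbf u_k\|$. The competitor agrees with $\mathbf u$ on all later layers, so it is lexicographically worse. Thus $\mathbf u=\mathbf x^*$.

Now let $\mathbf u=(I-P^T)\tilde{\mathbf s}$. This vector lies in $\mathbf c+\mathcal R(A^T)$, since $H^T\tilde{\mathbf s}\in\mathcal R(A^T)$. For a nonzero $\mathbf w\in\mathcal R(A^T)$, let $k$ be the first layer with $\mathbf w_k\ne\mathbf 0$. Because $AD(I-H^T)=0$,

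$$0=t^{-k}\,\mathbf w^TD(I-H^T)\tilde{\mathbf s}\ \longrightarrow\ \mathbf w_k^T\Delta_k^{-2}\mathbf u_k .$$

So $\mathbf u+\mathbf w$ agrees with $\mathbf u$ on the layers before $k$ and is worse on layer $k$. Thus $\mathbf u=\mathbf s^*$. ∎

We first substitute the current iterate in (6).

**Lemma 2** $\ \|\mathbf p+\mathbf q-\mathbf v\|_\infty\le2\bar\chi_A\sqrt{1.2n}/g$.

**Proof.** Let $M=\Delta P\Delta^{-1}$. By (3) and (6), $\mathbf p=M\mathbf v$ and $\mathbf q=(I-M^T)\mathbf v$, so

$$\mathbf p+\mathbf q-\mathbf v=(M-M^T)\mathbf v .$$

By (5) and (2), $M_{ij}=M_{ji}$ if $i$ and $j$ share a layer, and $|M_{ij}|\le|P_{ij}|/g$ if they do not. Every row and column of $P$ has norm at most $\bar\chi_A$, so every row of $M-M^T$ has norm at most $2\bar\chi_A/g$. Finally, $\|\mathbf v\|\le\sqrt{1.2n}$. ∎

**Corollary 1** *If $g\ge6\bar\chi_A\sqrt{1.2n}$, then Case II does not occur.*

**Proof.** Restrict the identity $\mathbf v=(\mathbf v-\mathbf p)+(\mathbf v-\mathbf q)+(\mathbf p+\mathbf q-\mathbf v)$ to a layer as in Case II. It gives $\sqrt{0.8}\le\frac14+\frac14+\frac13$, which is false. ∎

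## 4 The crossover theorem

**Definition** ([9, 10]). Let $\ell$ describe the layers of an iterate with parameter $\mu$, and let $0<\mu'<\mu$. The tuple $(\mu',\mu,i,j)$ is a *crossover event* if $i\in N$, $j\in B$, $\ell(i)\le\ell(j)$, and

$$s_i(\mu'')\ge5g^ns_j(\mu'')\quad\text{for all }\mu''\in(0,\mu'].$$

The next statement contains Theorem 1 of [10]. We prove it by substituting an optimal pair in (6).

**Theorem 1** *Let $g\ge16\sqrt{1.2}\,\bar\chi_An$. If a nonterminal main loop iteration takes the parameter from $\mu$ to $\mu'$, then there is a crossover event $(\mu',\mu,i,j)$. Moreover, the weights $\boldsymbol\delta''$ of every approximately centered $(\mathbf x'',\mathbf s'',\mu'')$ with $\mu''\le\mu'$ satisfy*

$$\delta_i''\ge5g^n\delta_j''.\tag{7}$$

**Proof.** By Corollary 1, the iteration is in Case I or Case III. We claim that some layer $k$ has

$$\epsilon_k^{\rm P}\epsilon_k^{\rm D}\ge\bar\alpha\tau^2 .\tag{8}$$

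Lemma 2 gives $\|\mathbf p+\mathbf q-\mathbf v\|_\infty\le\tau$. Hence $\gamma_k^{\rm P}\ge2\tau$ implies $\epsilon_k^{\rm D}\ge\tau$, and $\gamma_k^{\rm D}\ge2\tau$ implies $\epsilon_k^{\rm P}\ge\tau$. This proves (8) in Case I. In Case III, take $k$ with $\alpha_k=\bar\alpha$. The residual that defines $\alpha_k$ is at least $\bar\alpha\tau$, and the other is at least $\tau$, so (8) holds again.

Fix an optimal pair $(\mathbf x^\circ,\mathbf s^\circ)$. Let $j$ maximize $x_j^\circ$ subject to $\ell(j)\ge k$, and let $i$ maximize $s_i^\circ$ subject to $\ell(i)\le k$. Then $\ell(i)\le\ell(j)$. By (5), the rows of $P$ indexed by $J_k$ are supported on layers $k,\dots,L$, and those of $I-P^T$ are supported on layers $1,\dots,k$. These rows have norm at most $\bar\chi_A$ and $2\bar\chi_A$, respectively. So (6) gives

$$\|\mathbf x_k^*\|_\infty\le\bar\chi_A\sqrt n\,x_j^\circ,\qquad\|\mathbf s_k^*\|_\infty\le2\bar\chi_A\sqrt n\,s_i^\circ .$$

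By (2) and (3), $\epsilon_k^{\rm P}\epsilon_k^{\rm D}\le g^n\|\mathbf x_k^*\|_\infty\|\mathbf s_k^*\|_\infty/\mu$. Together with (8), this yields

$$x_j^\circ s_i^\circ\ge\frac{\bar\alpha\mu}{128\,\bar\chi_A^2\,n^2g^n}>0 .\tag{9}$$

In particular, $j\in B$ and $i\in N$.

Now let $(\mathbf x'',\mathbf s'',\mu'')$ be approximately centered, with $\mu''\le\mu'$. Since $(\mathbf x''-\mathbf x^\circ)^T(\mathbf s''-\mathbf s^\circ)=0$ and $(\mathbf x^\circ)^T\mathbf s^\circ=0$,

$$x_j^\circ s_j''+s_i^\circ x_i''\le(\mathbf x^\circ)^T\mathbf s''+(\mathbf s^\circ)^T\mathbf x''=(\mathbf x'')^T\mathbf s''\le1.2\,n\mu''.$$

The product of the two terms on the left is therefore at most $(0.6\,n\mu'')^2$. Applying (3) at the new point gives $x_i''s_j''=\mu''v_i''v_j''\,\delta_j''/\delta_i''\ge0.8\,\mu''\delta_j''/\delta_i''$. Combining these two bounds, and then using (9) and (4), we get

$$\frac{\delta_i''}{\delta_j''}\ \ge\ \frac{2\,x_j^\circ s_i^\circ}{n^2\mu''}\ \ge\ \frac{K}{64\,\bar\chi_A^2\,n^4g^n}\ =\ 5g^n .$$

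This is (7). On the central path $\boldsymbol\delta''=\mathbf s(\mu'')$, so $(\mu',\mu,i,j)$ is a crossover event. ∎

The iteration bound of [9] follows at once.

**Corollary 2** *Let $g$ be as in Theorem 1. From an approximately centered starting point, the LIP algorithm reaches an optimal pair within $n^2/4+1$ main loop iterations. If $g=O(n\bar\chi_A)$ and the counts $n_1(A)$ and $n_3(A)$ are used, it takes $O(n^{3.5}\log(\bar\chi_A+n))$ steps in all.*

**Proof.** Once Theorem 1 has produced a pair $(i,j)$, inequalities (7) and (2) force $\ell(i)>\ell(j)$ at every later iterate. So no pair is produced twice, and there are only $|N||B|\le n^2/4$ pairs. Under the additional assumptions, each iteration takes $O(\sqrt n\log K)=O(n^{1.5}\log(\bar\chi_A+n))$ steps. ∎

The proof dispenses with the focused LLS steps of [10] and with Lemmas 12, 17 and 18 of [9], which that note imports. It never estimates the distance from an iterate to the central path, and one computation covers Cases I and III.

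Several ingredients have earlier forms. The limit in Lemma 1 is the device of Lemmas 4 and 5 of [9]. Lemma 2 of [10], proved by the same device, amounts to the symmetry in (5) applied to one vector. Kitahara and Tsuchiya [3] study this limit quantitatively through a block triangular form of the coefficient matrix. Estimates like our Lemma 2 are obtained in [6], where the LLS step is compared with the affine scaling step, and in [2], through lifting maps and a subspace for each layer. The idea of bounding an optimal solution from below by LLS residuals also appears in [2], and the orthogonality argument after (9) is standard. What this note adds is the joint formula (6), which with (5) replaces those auxiliary constructions. For sharper iteration bounds, which require a finer amortization or a different step and are not claimed here, see [2] and [1].
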